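\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acl}{A_\mathrm{cl}}
\newcommand{\Bcl}{B_\mathrm{cl}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact Contractivity LMIs for Lur'e Systems:\\
A Classification of Compact Convex Scaled-Relative-Graph Bounds\\ in Dimension Four and Higher}
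\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which bounds on the nonlinearity of a Lur'e system admit a necessary and sufficient linear matrix inequality (LMI) for contractivity in a common weighted Euclidean norm. We consider nonlinearities on $\R^d$ whose scaled relative graph lies in a given compact convex region symmetric about the real axis. For $d\ge4$, in continuous and in discrete time, we prove that an exact LMI exists for all systems if and only if the region is the convex hull of finitely many discs centered on the real axis. LMIs of any finite size and with any number of auxiliary variables are allowed. The result holds both for LMIs that describe all certifying norms and for system-independent multiplier LMIs that only decide whether such a norm exists. In particular, for $d\geq 4$ there is no exact LMI for nonlinearities that are both monotone and Lipschitz. The bound $d\ge4$ is sharp: polygonal regions have exact LMIs for $d=2,3$. For hulls of discs we also give exact LMIs for state-feedback design.
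\end{abstract}

\section{INTRODUCTION}

A contracting system forgets its initial condition at an exponential rate. This property underlies many results on robustness, entrainment, and synchronization \cite{LS,Bullo}. For a Lur'e system, one usually knows only a bound on the increments of the nonlinearity. One then seeks a single weighted Euclidean norm in which the system contracts for every nonlinearity obeying the bound.

Incremental quadratic constraints turn this search into a sufficient LMI \cite{DC,GATA}. Recent work has shown, one class at a time, that the LMI can also be necessary. Cocoercive maps are treated in \cite{DB}. Shima, Davydov, and Bullo \cite{SDB} treat Lipschitz maps, incrementally sector bounded maps, and monotone maps with bounded symmetric Jacobian, and they propose the study of wider classes. Weighted gradient flows are treated in \cite{SB}. Each of these results applies the S-lemma to one quadratic constraint. Maps that are both monotone and Lipschitz are not covered, as noted in \cite{DB}, although they form the standard class in games and variational inequalities.

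The S-procedure can be lossy for more than one constraint \cite{PT}. This does not tell us whether some other LMI is exact, for instance one with full-block multipliers \cite{Scherer} or sums of squares. We answer this question for all classes defined by a compact convex bound on the scaled relative graph (SRG) \cite{RHY,CFS}, when the nonlinearity has dimension $d\ge4$.

\paragraph*{Contributions}
All results hold in continuous and in discrete time.\\
1) Theorem~\ref{thm:main} shows that, for $d\ge4$, exact LMIs exist if and only if the SRG bound is the convex hull of finitely many discs centered on the real axis. Thus, whenever exact LMIs exist, finitely many single-sector LMIs sharing one norm already suffice. One explicit system of order $3d$ has no exact LMI for any other bound.\\
2) Corollary~\ref{cor:intersection} shows that, for $d\ge4$, a bounded combination of scalar Lipschitz, sector, and monotonicity constraints has exact LMIs only if it collapses to one sector. Hence the symmetry assumption on monotone maps in \cite{SDB} cannot be replaced by a Lipschitz bound.\\
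3) Theorem~\ref{thm:design} gives the same classification for state-feedback design, with explicit LMIs, when the gain on the nonlinearity is fixed.\\
4) Theorem~\ref{thm:low} shows that the threshold $d=4$ is sharp.

\paragraph*{Notation}
We write $|v|$ for the Euclidean norm, $\|A\|$ for the induced norm, $\|v\|_P=(v^\top Pv)^{1/2}$, and $\langle A\rangle=A+A^\top$. Vertical stacking is $[v;w]$, a block-diagonal matrix is $\diag[A,B]$, and ${}^*$ is the conjugate transpose. Quadratic forms are identified with their symmetric matrices. A \emph{disc} always means $D(c,r)=\{z\in\C:|z-c|\le r\}$ with $c\in\R$ and $r\ge0$.

\section{PRELIMINARIES}

\subsection{Lur'e Dynamics and Contractivity}

As in \cite{SDB}, we consider
\begin{equation}\label{eq:plant}
\dot x\ \ (\text{or }x^+)=Ax+B_\Psi\Psi(y)+Bu,\qquad y=Cx,\qquad u=Kx+K_\Psi\Psi(y),
\end{equation}
with $x\in\R^{n}$ and $\Psi:\R^d\to\R^d$, $d\ge2$. The closed-loop matrices are $\Acl=A+BK$ and $\Bcl=B_\Psi+BK_\Psi$. The following assumption is in force throughout.

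\begin{assumption}\label{ass:C}
The matrix $C$ has full row rank.
\end{assumption}

We fix the time domain, together with a rate $\eta>0$ in continuous time or a factor $\eta\in(0,1)$ in discrete time. The system is \emph{contracting in $\|\cdot\|_P$} if the distance between any two solutions at time $t$ is at most $\ee^{-\eta t}$ (respectively $\eta^t$) times their initial distance. Define, in continuous and discrete time respectively,
\[
\cL(P)=\begin{bmatrix}\langle P\Acl\rangle+2\eta P&P\Bcl\\ \Bcl^\top P&0\end{bmatrix},\qquad
\cL(P)=\begin{bmatrix}\Acl^\top P\Acl-\eta^2P&\Acl^\top P\Bcl\\ \Bcl^\top P\Acl&\Bcl^\top P\Bcl\end{bmatrix}.
\]
For Lipschitz $\Psi$, contractivity in $\|\cdot\|_P$ holds if and only if the form $\cL(P)$ is nonpositive on all vectors $[x_1-x_2;\Psi(Cx_1)-\Psi(Cx_2)]$; see \cite[Remarks 1 and 2]{SDB}.

\subsection{Nonlinearity Conditions}

\begin{definition}[Class of a region]
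A \emph{region} is a compact convex set $\G\subset\C$ that is symmetric about the real axis and has more than one point. A pair $(y,w)\in\R^d\times\R^d$ is \emph{admissible} if
\[
w=ay+be\quad\text{for some } a+\ii b\in\G \text{ and some } e\perp y \text{ with } |e|=|y|.
\]
The \emph{class of $\G$} consists of all maps $\Psi$ for which every pair $(y_1-y_2,\Psi(y_1)-\Psi(y_2))$ is admissible. Equivalently, the SRG of $\Psi$ lies in $\G$ \cite{RHY}.
\end{definition}

The $\rho$-Lipschitz maps form the class of $D(0,\rho)$. The incremental sector $[0,\gamma]$ is the class of $D(\gamma/2,\gamma/2)$. The monotone $\rho$-Lipschitz maps form the class of the half-disc $D(0,\rho)\cap\{\re z\ge0\}$. Invertible weights on $y$ and $\Psi$ can be absorbed into $C$ and $\Bcl$.

\begin{definition}[Certificates and multipliers]
A matrix $P\succ0$ is a \emph{certificate} if \eqref{eq:plant} is contracting in $\|\cdot\|_P$ for every $\Psi$ in the class of $\G$. A symmetric $M\in\R^{2d\times2d}$ is a \emph{multiplier} if $[y;w]^\top M[y;w]\ge0$ for all admissible pairs. Its lower right $d\times d$ block is denoted by $M_{22}$.
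\end{definition}

The next lemma is a version of the full-block S-procedure \cite{Scherer}. Its proof is in Appendix~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
For $P\succ0$, the following statements are equivalent:
\begin{enumerate}
\item $P$ is a certificate.
\item The system is contracting in $\|\cdot\|_P$ for all linear maps $\Psi=aI+bJ$ with $a+\ii b\in\G$, $J=-J^\top$, and $\|J\|\le1$.
\item There is a multiplier $M$ such that
\begin{equation}\label{eq:mult}
\cL(P)+\diag[C,I]^\top M\diag[C,I]\preceq0 .
\end{equation}
\end{enumerate}
In statement 3) one may require $M_{22}\preceq0$.
\end{lemma}

\subsection{Exact LMIs}

\begin{definition}[Exact LMI]
A set is \emph{LMI representable} if it equals $\{\xi:\mathcal A(\xi,\nu)\succeq0\text{ for some }\nu\}$, where $\mathcal A$ is an affine symmetric matrix function of any finite size and $\nu$ has any finite dimension. A cone $\mathcal P$ \emph{has an exact LMI} if some LMI representable subset of $\mathcal P$ contains a positive multiple of every element of $\mathcal P$.
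\end{definition}

Positive multiples are allowed because LMIs such as those in \cite{SDB} fix the scale of $P$. Strict inequalities are covered, since $X\succ0$ if and only if $\left[\begin{smallmatrix}X&I\\I&X'\end{smallmatrix}\right]\succeq0$ for some $X'$. LMI representability is preserved by finite intersections, linear images, and linear preimages.

\section{MAIN RESULTS}

Subsection~\ref{sub:class} states the classification. Subsection~\ref{sub:design} treats controller design and Subsection~\ref{sub:low} treats low dimensions. Subsection~\ref{sub:comp} relates the results to earlier work.

\subsection{Regions with an exact contractivity LMI}\label{sub:class}

The theorem refers to the following \emph{test system}, with state $[y;\xi]\in\R^d\times\R^{2d}$:
\begin{equation}\label{eq:test}
\begin{aligned}
\dot y&=-(1+\eta)y,& \dot\xi&=-(1+\eta)\xi+2[y;\Psi(y)]&&\text{(continuous time)},\\
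y^+&=0,& \xi^+&=\eta\,[y;\Psi(y)]&&\text{(discrete time)}.
\end{aligned}
\end{equation}

\begin{theorem}[Classification]\label{thm:main}
Let $\G$ be a region and fix $d\ge4$. In either time domain, the following four statements are equivalent:
\begin{enumerate}
\item $\G$ is the convex hull of finitely many discs centered on the real axis.
\item There is an LMI representable set $\cM$ of multipliers such that, for every system \eqref{eq:plant} that has a certificate, \eqref{eq:mult} holds for some $P\succ0$ and $M\in\cM$.
\item For every system \eqref{eq:plant}, the cone of certificates has an exact LMI.
\item For the test system \eqref{eq:test}, the cone of certificates has an exact LMI.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendices~\ref{app:main}--\ref{app:quartic}.

\begin{remark}
Statements 2) and 3) are two meanings of ``necessary and sufficient.'' In 2), the LMI need only find one certificate, but the multiplier set is the same for all systems. In 3), the LMI must describe all certificates up to scale, but it may depend on the system in an arbitrary way. For $d\geq4$ the two meanings lead to the same regions.
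\end{remark}

\begin{corollary}[Combined constraints]\label{cor:intersection}
Let $d\ge4$, and let the region $\G$ be an intersection of discs and closed half-planes with vertical boundary. Then the statements of Theorem~\ref{thm:main} hold if and only if $\G$ is a single disc.
\end{corollary}

\begin{proof}
Let $D$ be the disc with diameter $\G\cap\R$. Every disc or vertical half-plane that contains this segment contains $D$, so $D\subset\G$. A convex hull of discs $D(c_j,r_j)$ is the union of the discs $D(\sum\theta_jc_j,\sum\theta_jr_j)$ over all convex weights $\theta$. Every disc contained in $\G$ is contained in $D$. Hence statement 1) holds if and only if $\G=D$.
\end{proof}

In particular, for $d\ge4$ statements 2)--4) fail for the monotone $\rho$-Lipschitz maps, $\rho>0$. They also fail for the $\mu$-strongly monotone $\rho$-Lipschitz maps with $0<\mu<\rho$.

Corners are not the only obstruction. An ellipse with unequal positive semi-axes is not a finite hull of discs, because its boundary contains no segment and no circular arc. Its class therefore has no exact LMI either.

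\subsection{Controller design}\label{sub:design}

\begin{theorem}[State-feedback design]\label{thm:design}
Let $\G$ be the convex hull of $D(c_1,r_1),\dots,D(c_m,r_m)$, and fix $K_\Psi$ with $\Bcl\ne0$. For $W\succ0$ and a matrix $Z$, put $Y_j=AW+BZ+c_j\Bcl CW$. Then $W^{-1}$ is a certificate for the gain $K=ZW^{-1}$ if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ such that, for all $j$,
\begin{equation}\label{eq:designC}
\begin{bmatrix}\langle Y_j\rangle+2\eta W+\lambda_j\Bcl\Bcl^\top&r_jWC^\top\\ r_jCW&-\lambda_jI\end{bmatrix}\preceq0
\end{equation}
in continuous time, or
\begin{equation}\label{eq:designD}
\begin{bmatrix}\lambda_j\Bcl\Bcl^\top-\eta^2W&0&Y_j\\ 0&-\lambda_jI&r_jCW\\ Y_j^\top&r_jWC^\top&-W\end{bmatrix}\preceq0
\end{equation}
in discrete time. Conversely, let $d\ge4$ and let $\G$ be any region that is not a finite hull of discs. Then there is a plant for which the cone of all $(W,Z)$ such that $W^{-1}$ is a certificate for $K=ZW^{-1}$ has no exact LMI.
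\end{theorem}

Theorem~\ref{thm:design} is proved in Appendix~\ref{app:design}.

\subsection{Sharpness of the dimension}\label{sub:low}

\begin{theorem}[Dimensions two and three]\label{thm:low}
Let $d\in\{2,3\}$, and let the region $\G$ be the convex hull of finitely many discs and finitely many points of $\C$. Then statements 2)--4) of Theorem~\ref{thm:main} hold.
\end{theorem}

Theorem~\ref{thm:low} is proved in Appendix~\ref{app:low}. A polygon with a nonreal vertex is not a union of discs, so it violates statement 1). Hence the equivalence in Theorem~\ref{thm:main} fails for $d=2$ and $d=3$. We do not classify the remaining regions in these two dimensions.

\subsection{Comparison with other literature}\label{sub:comp}

\subsubsection{Contractivity LMIs}
For square nonlinearities with invertible weights, the exact conditions in \cite{DB,SDB,SB} concern a single disc. In that case \cite{SDB} can also treat $K_\Psi$ as a variable. Passing from one disc to finitely many only uses convexity and the S-lemma. The substance of Theorem~\ref{thm:main} is the converse. Elementwise nonlinearities, for which see \cite{GPKB}, are not defined by an SRG bound alone and lie outside our classification.

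\subsubsection{Sets without LMI representations}
Scheiderer \cite{Scheiderer} found the first convex semialgebraic sets that are not LMI representable. We use his strategy in the elementary form given by Fawzi \cite{Fawzi}, which builds on \cite{GPT}. An LMI yields sums of squares of semialgebraic functions, and a Taylor expansion turns these into polynomial sums of squares. Those works start from cones of nonnegative polynomials. Here the region is arbitrary, and the polynomial must be extracted from its boundary. The new steps are the expansion \eqref{eq:expansion} and the two limits in Lemma~\ref{lem:quartic}, one for each sign of the deviation from a disc. One of the limits is a variant of the Choi--Lam quartic \cite{CL}.

\subsubsection{Orthonormal pairs in $\R^3$}
The relaxation used for Theorem~\ref{thm:low} is not ours; it is studied by Dodig, Sto\v{s}i\'c, and Xavier \cite{DSX} for problems in computer vision. We include a proof of its exactness to keep the paper self-contained.

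\section{EXAMPLE OF CONTROLLER DESIGN}

Consider \eqref{eq:plant} in continuous time with $n=d=4$, $C=I_4$, $K_\Psi=0$, and
\[
A=\begin{bmatrix}I_2&0\\I_2&-2I_2\end{bmatrix},\qquad B=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad B_\Psi=J,
\]
where $J$ is orthogonal and skew-symmetric. Let $\G$ be the convex hull of $D(-2,1)$ and $D(2,1)$. Its class contains, for instance, $\Psi(y)=cy+\tanh(y)$ for all $|c|\le2$.

Take $\eta=1$, $W=I_4$, $Z=[-3I_2\ \ {-I_2}]$, and $\lambda_1=\lambda_2=1$. Then $\langle Y_j\rangle=-4I_4$, and both matrices in \eqref{eq:designC} equal $\left[\begin{smallmatrix}-I&I\\I&-I\end{smallmatrix}\right]\preceq0$. The gain $K=Z$ therefore gives contraction with rate $1$ for the whole class.

This design cannot be obtained by enclosing $\G$ in one scalar sector. Every disc containing $\G$ contains $D(0,3)$. The class of $D(0,3)$ contains the linear map $\Psi=J^\top\left[\begin{smallmatrix}0&0\\-I_2&2I_2\end{smallmatrix}\right]$, whose norm is $\sqrt5$. For this map the last two states are constant, whatever the input.

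\section{CONCLUSION}

For compact convex SRG bounds in dimension at least four, exact contractivity LMIs exist precisely for finite hulls of discs centered on the real axis. For any other such bound, including monotonicity together with a Lipschitz constant, every LMI representable family of multipliers fails on some system that has a certificate. This is a limitation of LMIs and not a statement of computational hardness. Unbounded regions and a full classification in dimensions two and three are left open.

\section*{APPENDIX}
\setcounter{section}{0}
\def\thesection{\Alph{section}}

Besides semidefinite programming duality, we use the following standard facts.
\begin{itemize}
\item \emph{S-lemma} \cite{PT}. Let $f,h$ be quadratic forms, with $h>0$ somewhere. If $f\ge0$ wherever $h\ge0$, then $f\succeq\lambda h$ for some $\lambda\ge0$.
\item \emph{Rank-one decomposition} \cite{SZ}. If $X\succeq0$ has rank $m$, $\Theta$ is symmetric, and $\tr(\Theta X)=0$, then $X=\sum_{j=1}^mv_jv_j^\top$ with $v_j^\top\Theta v_j=0$ for all $j$.
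\item \emph{Bounded real lemma} \cite{ZDG}. If a linear system with input $w$ and output $y$ has a stable state matrix and $H_\infty$ norm below $1$, then for some $P\succ0$ the derivative (or one-step difference) of $x^\top Px$ is at most $|w|^2-|y|^2$.
\item \emph{Semialgebraic geometry} \cite{BCR,Fawzi}. First-order formulas over semialgebraic sets define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^\infty$ outside a semialgebraic set of lower dimension.
\end{itemize}

\section{PROOF OF LEMMA \ref{lem:mult}}\label{app:mult}

\begin{proof}
The maps in 2) belong to the class, because $Jy\perp y$, $|Jy|\le|y|$, and $\G$ contains the segment from $a-\ii b$ to $a+\ii b$. Thus 1) implies 2). Evaluating \eqref{eq:mult} on increments shows that 3) implies 1).

Assume 2). An admissible pair $(y,ay+be)$ with $y\ne0$ is realized by $J=(ey^\top-ye^\top)/|y|^2$. Hence $f(x,w)=-[x;w]^\top\cL(P)[x;w]$ is nonnegative whenever $(Cx,w)$ is admissible.

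The admissible pairs span $\R^{2d}$. Indeed, each $y\ne0$ occurs with two different vectors $w$, and admissibility is preserved by orthogonal maps.

Write $x=C^\dagger y+v$, where $C^\dagger$ is a right inverse of $C$ and $v\in\ker C$. For admissible $(y,w)$, the function $f$ is bounded below in $v$. So its quadratic part in $v$ is positive semidefinite, and the coefficient of its linear part lies in the range of the quadratic part. The latter condition is linear in $(y,w)$ and thus holds for all $(y,w)$. Consequently $M(y,w)=\min_{Cx=y}f(x,w)$ is a quadratic form. It is a multiplier and satisfies \eqref{eq:mult}. It is concave in $w$ because $f$ is, so $M_{22}\preceq0$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

Define
\[
H(y,p)=\max\{w^\top p:(y,w)\text{ admissible}\},\qquad
k(s)=\max_{a+\ii b\in\G}\big(as+b\sqrt{1-s^2}\big),\quad |s|\le1 .
\]
The function $H$ is continuous, it is sublinear in $p$, and
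\begin{equation}\label{eq:Hk}
H(y,p)=|y||p|\,k\Big(\frac{y^\top p}{|y||p|}\Big)\qquad(y,p\neq0).
\end{equation}
The function $k$ is the support function of $\G$ on the upper unit semicircle, so it determines $\G$. For $D(c,r)$ it equals $cs+r$.

Let $\cK$ be the cone of pairs $(F,S)$ of $d\times d$ matrices, with $F$ symmetric, such that $y^\top Fy\ge H(y,Sy)$ for all $y$. Equivalently,
\[
f_{F,S}(y,w)=y^\top Fy-w^\top Sy
\]
is a multiplier. Call $(F,S)$ \emph{strict} if $y^\top Fy>H(y,Sy)$ for all $y\ne0$. The following proposition is proved in Appendix~\ref{app:core}.

\begin{proposition}\label{prop:core}
Let $d\ge4$. Suppose that an LMI representable set $\cS\subset\cK$ contains a positive multiple of every strict pair. Then $\G$ is the convex hull of finitely many discs.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{1) implies 2) and 3).} Let $\G$ be the hull of the discs $D(c_j,r_j)$. If $M_{22}\preceq0$, the form $M$ is concave in $w$. It is then a multiplier for $\G$ if and only if, for each $j$, it is nonnegative on all pairs $(y,c_jy+r_jv)$ with $|v|\le|y|$. By the S-lemma this means
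\begin{equation}\label{eq:discs}
\begin{bmatrix}I&0\\c_jI&r_jI\end{bmatrix}^\top M\begin{bmatrix}I&0\\c_jI&r_jI\end{bmatrix}\succeq\lambda_j\diag[I,-I]\quad\text{for some }\lambda_j\ge0 .
\end{equation}
So the multipliers with $M_{22}\preceq0$ form an LMI representable set. Lemma~\ref{lem:mult} gives 2) and 3). Clearly 3) implies 4).

\emph{4) implies 1).} Consider $P=\diag[P_1,P_2]\succ0$, partitioned as $[y;\xi]$, and put $z=[y;w]$. For \eqref{eq:test}, the form $-\cL(P)$ equals
\[
2\big(\|y\|_{P_1}^2-\|z\|_{P_2}^2+\|\xi-z\|_{P_2}^2\big)\qquad\text{or}\qquad
\eta^2\big(\|y\|_{P_1}^2-\|z\|_{P_2}^2+\|\xi\|_{P_2}^2\big).
\]
In both cases $P$ is a certificate if and only if $\|y\|_{P_1}^2\ge\|z\|_{P_2}^2$ for all admissible $z$.

Write $\|z\|_{P_2}^2=y^\top Qy+w^\top Sy+w^\top Rw$. Since $R\succ0$, the linear map $P\mapsto(P_1-Q,S)$ sends block-diagonal certificates into $\cK$. Every strict pair $(F,S)$ is attained: take $R$ a small positive multiple of $I$, then $Q$ a large multiple of $I$, and $P_1=F+Q$. Now intersect the LMI representable set given by 4) with the block-diagonal matrices and apply this map. The image satisfies the hypothesis of Proposition~\ref{prop:core}.

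\emph{2) implies 1).} The set $\cS=\{(F,S):f_{F,S}\succeq M\text{ for some }M\in\cM\}$ is LMI representable and lies in $\cK$. Fix a strict pair $(F,S)$. We show that a positive multiple of it belongs to $\cS$, by building systems whose frequency responses force this multiplier.

For small $\tau>0$, the form $f_0=f_{F,S}-\tau I$ is positive on nonzero admissible pairs. Completing the square gives
\[
f_0(y,w)=|\tilde y|^2-|\tilde w|^2,\qquad \tilde y=Ly,\quad\tilde w=\sqrt\tau\,\big(w+Sy/(2\tau)\big).
\]
Here $L$ is real and invertible, because $\max_wf_0(y,w)>0$ for $y\ne0$. Choose a sequence $(\tilde y_l,\tilde w_l)$ that is dense in $\{|\tilde y|<|\tilde w|\}$, with $\tilde y_1\ne0$. Put $\Delta_l=\tilde y_l\tilde w_l^\top/|\tilde w_l|^2$, so that $\|\Delta_l\|<1$. Choose distinct frequencies $\omega_l\in(0,\pi)$ and define, in continuous and discrete time respectively,
\[
g_l(s)=\frac{s}{Ns^2+s+N\omega_l^2},\quad s_l=\ii\omega_l;\qquad\quad
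g_l(s)=\frac2N\sum_{m=1}^N\cos(m\omega_l)s^{-m},\quad s_l=\ee^{\ii\omega_l}.
\]
These filters are stable and strictly proper. As $N\to\infty$, we have $g_l(s_l)\to1$ and $\|g_l\|_\infty\to1$, and the frequency response tends to zero uniformly away from $\pm\omega_l$. Hence, for each $j$, we can choose $N$ so that $G_j=\sum_{l\le j}g_l\Delta_l$ is nonzero and
\[
\|G_j\|_\infty<1,\qquad \|G_j(s_l)-\Delta_l\|\le1/j\quad(l\le j).
\]

Realize $\tilde y=G_j\tilde w$ as a parallel connection in which each $\Delta_l$ is followed by $d$ copies of $g_l$. The output matrix then has full row rank. Rewrite this system in terms of $y$ and $w$, and call its matrices $(\Acl,\Bcl,C)$. Finally replace $\Acl$ by $\Acl-\eta I$ in continuous time, or $(\Acl,\Bcl)$ by $(\eta\Acl,\eta\Bcl)$ in discrete time. For the resulting Lur'e system, the form $\cL(P)$ is the derivative, or $\eta^2$ times the difference, of $x^\top Px$ along the realization of $G_j$. The bounded real lemma gives \eqref{eq:mult} with $M$ a positive multiple of $f_0$. So this system has a certificate.

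By 2), inequality \eqref{eq:mult} holds for some $P_j\succ0$ and $M_j\in\cM$. We have $M_j\ne0$, since $\cL(P_j)\preceq0$ would force $\Bcl=0$. Evaluate \eqref{eq:mult}, as a Hermitian form, on the complex steady-state response to $\tilde w_l$ at frequency $\omega_l$. The term $\cL(P_j)$ vanishes there. Thus $M_j$ is nonpositive at the vector with coordinates $(\tilde y,\tilde w)=(G_j(s_l)\tilde w_l,\tilde w_l)$, which tends to $(\tilde y_l,\tilde w_l)$ as $j\to\infty$.

Let $M$ be a limit point of $M_j/\|M_j\|$. By density, $M\le0$ wherever $f_0\le0$. The S-lemma gives $M\preceq\lambda f_0$ with $\lambda\ge0$. If $\lambda=0$, then $M$ is a negative semidefinite multiplier. Its kernel contains all admissible pairs, which span $\R^{2d}$, contradicting $\|M\|=1$. So $\lambda>0$, and for some $j$,
\[
M_j/\|M_j\|\preceq\lambda f_0+\lambda\tau I=\lambda f_{F,S}.
\]
Hence $\lambda\|M_j\|(F,S)\in\cS$, and Proposition~\ref{prop:core} applies.
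\end{proof}

\section{PROOF OF PROPOSITION \ref{prop:core}}\label{app:core}

We need the following lemma, proved in Appendix~\ref{app:quartic}.

\begin{lemma}\label{lem:quartic}
Let $\alpha>0$ and $\beta\ne0$. For all small $\eps>0$ there are real-linear maps $Y_\eps,V_\eps:\R^4\to\C^2$, with $Y_\eps$ invertible, and quadratic forms $f_\eps$ on $\R^4$ with the following properties.
\begin{enumerate}
\item $\|Y_\eps^{-1}\|=O(\eps^{-3})$, $\|V_\eps\|=O(\eps^{-1})$, and $\|f_\eps\|=O(\eps^{-2})$. For each $t\in\R^3$, $Y_\eps(1,t)=(1,0)+O(\eps)$.
\item The quartic form $g_\eps=f_\eps|Y_\eps|^2+\alpha(\re Y_\eps^*V_\eps)^2+\beta(\im Y_\eps^*V_\eps)^2$ is nonnegative on $\R^4$.
\item As $\eps\to0$, $g_\eps(1,t)$ converges for each $t\in\R^3$ to $g(t)$, where $g$ is a polynomial that is not a sum of squares of polynomials.
\end{enumerate}
\end{lemma}

\begin{proof}[of Proposition~\ref{prop:core}]
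We use the following \emph{extension property} twice. Suppose $y^\top Fy>H(y,Sy)$ for all nonzero $y$ in a subspace $E$. Then $(F,S)$ becomes strict when a large multiple of the orthogonal projector onto $E^\perp$ is added to $F$. This holds because the unit vectors with $y^\top Fy\le H(y,Sy)$ form a compact set disjoint from $E$.

\emph{Step 1: Reduction to an interval where $k''\neq0$.}
Let $e_1,e_2$ be orthonormal. The extension property with $E=\R e_1$ gives
\[
k(s)=\inf\big\{e_1^\top Fe_1:\ \lambda(F,S)\in\cS\text{ for some }\lambda>0,\ \ Se_1=se_1+\sqrt{1-s^2}\,e_2\big\}.
\]
Since $\cS$ is semialgebraic, so is $k$. Hence $k$ is smooth outside a finite set.

At each $s_0\in(-1,1)$, the graph of $k$ is touched from below by a function $as+b\sqrt{1-s^2}$ with $b\ge0$. If $k$ is smooth at $s_0$, the derivatives agree, and
\[
r(s_0):=k(s_0)-s_0k'(s_0)=b/\sqrt{1-s_0^2}\ge0 .
\]
Suppose that $k''=0$ at all smooth points. Then $k$ is continuous and has finitely many affine pieces $c_js+r_j$, with $r_j\ge0$. At each break point it is touched from below by a smooth function, so its slope cannot decrease there. Thus $k=\max_j(c_js+r_j)$, and $\G$ is the hull of the discs $D(c_j,r_j)$.

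It remains to exclude the case that $k$ is smooth with $k''\ne0$ on an open interval $\mathcal I\subset(-1,1)$. Since $r'(s)=-sk''(s)$ and $r\ge0$, we may shrink $\mathcal I$ so that $r>0$ on it.

\emph{Step 2: The LMI produces sums of squares.}
This step follows \cite{GPT,Scheiderer,Fawzi}. Let $\Omega$ be the open set of pairs $(y,p)$ of nonzero vectors whose angle has cosine in $\mathcal I$. For $(y,p)\in\Omega$, define the linear functional
\[
\ell_{y,p}(F,S)=y^\top Fy-\nabla_pH(y,p)^\top Sy .
\]
Sublinearity gives $\nabla_pH(y,p)^\top p'\le H(y,p')$ for all $p'$, with equality at $p'=p$. So $\ell_{y,p}\ge0$ on $\cK$, and
\begin{equation}\label{eq:slack}
\ell_{y,Sy}(F,S)=y^\top Fy-H(y,Sy)\qquad\text{if }(y,Sy)\in\Omega .
\end{equation}

Let $\cS$ be the projection of $\mathcal T=\{\mathcal A\succeq0\}$. The kernel of $\mathcal A$ at a relative interior point of $\mathcal T$ lies in its kernel on the whole affine hull of $\mathcal T$. Restrict $\mathcal A$ to this hull, remove the common kernel, and append a diagonal entry $1$. The LMI is now strictly feasible. By duality, for each $(y,p)\in\Omega$ there is $\Lambda(y,p)\succeq0$ such that, on $\mathcal T$,
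\[
\ell_{y,p}=\tr\big(\Lambda(y,p)\mathcal A\big)=\sum_{j,l}\big(\Lambda(y,p)^{1/2}\mathcal A^{1/2}\big)_{jl}^2 .
\]
Choose $\Lambda$ semialgebraic, and let $\mathcal U$ be the span of the entries of $\Lambda^{1/2}$. Then, for every strict pair $(F,S)$, the function $(y,p)\mapsto\ell_{y,p}(F,S)$ is a sum of a fixed number of squares of elements of the finite-dimensional space $\mathcal U$.

All elements of $\mathcal U$ are smooth near some point $(y^\circ,p^\circ)\in\Omega$. Since $\ell_{ay,bp}=a^2\ell_{y,p}$ for $a,b>0$, we may rescale the arguments of these functions and assume $|y^\circ|=|p^\circ|=1$. As $d\ge4$, there is a four-dimensional subspace $E$ containing $y^\circ$ and $p^\circ$. Identify $E$ isometrically with $\C^2$ so that
\[
y^\circ=(1,0),\qquad p^\circ=(\ee^{\ii\varphi},0),\qquad s_0=\cos\varphi\in\mathcal I .
\]

\emph{Step 3: Second-order expansion of $H$.}
Put $r=r(s_0)$, $c=k'(s_0)$, and
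\[
H_0(y,p)=\tfrac r2\big(|y|^2+|p|^2\big)+c\re y^*p,\qquad
\alpha=\tfrac r2>0,\qquad\beta=-\tfrac12k''(s_0)\sin^2\varphi\ne0 .
\]
Let $y,v\in\C^2$ with $|y|=1$ and $v$ small. Let $p=\ee^{\ii\varphi}(y+v)$ and $\zeta=y^*v$. Then $|p|=1+\re\zeta+O(|v|^2)$ and $\re y^*p=s_0(1+\re\zeta)-\sin\varphi\im\zeta$. The cosine of the angle between $y$ and $p$ is therefore $s=s_0-\sin\varphi\im\zeta+O(|v|^2)$. Insert
\[
k(s)=r+cs+\tfrac12k''(s_0)(s-s_0)^2+O(|s-s_0|^3),\qquad |p|=\tfrac12(1+|p|^2)-\tfrac12(|p|-1)^2
\]
into \eqref{eq:Hk}. By homogeneity we obtain, uniformly for $y\ne0$ and small $|v|/|y|$,
\begin{equation}\label{eq:expansion}
H(y,p)=H_0(y,p)-\frac{\alpha(\re y^*v)^2+\beta(\im y^*v)^2}{|y|^2}+O\Big(\frac{|v|^3}{|y|}\Big).
\end{equation}

\emph{Step 4: A family of strict pairs.}
Apply Lemma~\ref{lem:quartic} to these $\alpha,\beta$, and put $\delta=\eps^{14}$. For $y\in E$ define
\[
S_\eps y=\ee^{\ii\varphi}\big(y+\delta V_\eps Y_\eps^{-1}y\big),\qquad
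F_\eps(y)=H_0(y,S_\eps y)+\delta^2\big(f_\eps(Y_\eps^{-1}y)+\eps|y|^2\big).
\]
Both are bounded as $\eps\to0$. Since $\delta\|V_\eps Y_\eps^{-1}\|^3=O(\eps^2)$, the expansion \eqref{eq:expansion} gives
\begin{equation}\label{eq:gap}
F_\eps(y)-H(y,S_\eps y)=\delta^2\Big(\frac{g_\eps(Y_\eps^{-1}y)}{|y|^2}+\big(\eps+O(\eps^2)\big)|y|^2\Big)
\end{equation}
uniformly on $E\setminus\{0\}$. This is positive for small $\eps$. By the extension property, $(F_\eps,S_\eps)$ is the restriction to $E$ of a strict pair.

\emph{Step 5: Contradiction.}
Fix a small closed ball in $E\times E$ around $(y^\circ,p^\circ)$. By Step 2, on this ball
\[
\ell_{y,p}(F_\eps,S_\eps)=\sum_ju_{j,\eps}(y,p)^2,
\]
where the $u_{j,\eps}$ are restrictions of elements of $\mathcal U$. The left side involves only the restrictions of $F_\eps$ and $S_\eps$ to $E$, so it is uniformly bounded. Hence the $u_{j,\eps}$ are uniformly bounded. They lie in a finite-dimensional space of smooth functions, so their derivatives up to order $15$ are uniformly bounded too.

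For $t\in\R^3$, let $z_\eps(t)=(y,S_\eps y)$ with $y=Y_\eps(1,t)$. This point is affine in $t$, and for fixed $t$ it equals $(y^\circ,p^\circ)+O(\eps)$. Taylor's theorem at $(y^\circ,p^\circ)$ yields polynomials $\pi_{j,\eps}$ of degree at most $14$ such that
\[
\delta^{-1}u_{j,\eps}(z_\eps(t))=\pi_{j,\eps}(t)+O(\eps)\qquad\text{for each fixed }t .
\]
By \eqref{eq:slack} and \eqref{eq:gap}, the sum of the squares of these quantities tends to $g(t)$. So the $\pi_{j,\eps}$ are pointwise bounded as $\eps\to0$. Their degrees are bounded, so along a subsequence they converge to polynomials $\pi_j$. Then $g=\sum_j\pi_j^2$, which contradicts Lemma~\ref{lem:quartic}.
\end{proof}

\section{PROOF OF LEMMA \ref{lem:quartic}}\label{app:quartic}

\begin{proof}
Write $\mathbf t=(t_0,t)=(t_0,t_1,t_2,t_3)$. In both cases below, property 1) is read off from the formulas.

\emph{Case $\beta>0$.} Define
\[
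h_1=t_1^2+t_2^2-2t_0t_2-(t_0-t_3)^2,\qquad h_2=2t_2t_3,\qquad f=t_0^2+2t_0t_2-t_2^2 .
\]
If $h_1=h_2=0$, then either $t_2=0$ and $f=t_0^2$, or $t_3=0$ and $f=t_1^2$. So $f\ge0$ on this set. Its section $t_0=1$ is a curve $\Gamma\subset\R^3$. It consists of the two lines $\{t_2=0,\ t_1=\pm(1-t_3)\}$ and the circle $\{t_3=0,\ t_1^2+(t_2-1)^2=2\}$. The lines meet each other, and they meet the circle at $(\pm1,0,0)$.

We claim that there is no vector $\sigma$ of polynomials of degree at most two with $f=|\sigma|^2$ on $\Gamma$. Suppose there is one. On the lines $|\sigma|=1$, so $\sigma$ is constant there and $\sigma(1,0,0)=\sigma(-1,0,0)$. On the circle we can eliminate $t_2^2$ and write $\sigma=t_1\psi(t_1,t_2)+\psi_0(t_2)$ with $\psi$ and $\psi_0$ affine. Since $|\sigma|^2=t_1^2$ there, $\psi_0$ vanishes at two points and is zero. Thus $|\psi|=1$ on the circle, which means
\[
|\psi|^2-1=\kappa\big(t_1^2+(t_2-1)^2-2\big)
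\]
on the plane, for a constant $\kappa$. Moreover $\psi(1,0)=-\psi(-1,0)$, so $\psi(0,0)=0$ and $\kappa=1$. Then $|\psi(0,1)|^2=-1$, which proves the claim.

The sums of squares from a finite-dimensional space of functions form a closed cone. Hence the claim also holds for $f_\tau=f+\tau|\mathbf t|^2$ with some $\tau>0$. On the compact set $\mathcal Z=\{|\mathbf t|=1,\ f_\tau\le0\}$ we have $\alpha h_1^2+\beta h_2^2>0$. Choose $\theta>0$ so small that
\[
g_0=\theta t_0^2f_\tau+\alpha h_1^2+\beta h_2^2
\]
is positive on $\mathcal Z$. Set $f_\eps=\theta f_\tau$ and
\[
Y_\eps=\big(t_0+\ii\eps t_1,\ \eps(t_1-t_3-\ii t_2)\big),\qquad
V_\eps=\big(2t_3-2t_2-t_0,\ (t_1+t_3-\ii t_2)/\eps\big).
\]
Since $(t_1-t_3+\ii t_2)(t_1+t_3-\ii t_2)=t_1^2+(t_2+\ii t_3)^2$, we have $Y_\eps^*V_\eps\to h_1+\ii h_2$. Also $|Y_\eps|^2\to t_0^2$, so $g_\eps\to g_0$ coefficientwise. For small $\eps$, $g_\eps$ is therefore positive on $\mathcal Z$. On the rest of the unit sphere each of its three terms is nonnegative. This proves 2). The limit $g=g_0(1,\cdot)$ has degree four and equals $\theta f_\tau$ on $\Gamma$, which proves 3).

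\emph{Case $\beta<0$.} Put $b=-\beta$ and $m=(t_1t_2,\ t_1t_3,\ t_2t_3)$. The quadratic form
\[
q(m)=\alpha(m_1+m_2)^2+b(m_2^2+m_3^2)
\]
is positive definite, say $q(m)\ge2\mu|m|^2$ with $\mu>0$. Set $\gamma=2\mu^{3/4}/b$ and
\[
Y_\eps=\big(t_0+\ii\eps t_1,\ \eps t_2+\ii\eps^3t_3\big),\qquad
V_\eps=\big(\ii t_3/\eps,\ t_1/\eps+\ii\gamma t_1\big),\qquad
f_\eps=t_0^2+(b\eps^{-2}+\eps)t_3^2 .
\]
Direct computation gives
\begin{align*}
\re Y_\eps^*V_\eps&=m_1+(1+\gamma\eps^3)m_2,\\
\im Y_\eps^*V_\eps&=t_0t_3/\eps+\eps(\gamma m_1-\eps m_2),\\
f_\eps|Y_\eps|^2&=t_0^4+(b\eps^{-2}+\eps)t_0^2t_3^2+b(m_2^2+m_3^2)+R_\eps,
\end{align*}
where $R_\eps$ is a sum of squared monomials whose coefficients are nonnegative and tend to zero. The terms of order $\eps^{-2}$ cancel in $g_\eps$, and
\[
g_\eps=t_0^4+q_\eps(m)-4\mu^{3/4}t_0t_1t_2t_3+\eps(t_0t_3+bm_2)^2+R_\eps ,
\]
where
\[
q_\eps(m)=\alpha\big(m_1+(1+\gamma\eps^3)m_2\big)^2+b(m_2^2+m_3^2)-b\eps^2(\gamma m_1-\eps m_2)^2-\eps b^2m_2^2 .
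\]
Since $q_\eps\to q$, we have $q_\eps(m)\ge\mu|m|^2$ for small $\eps$. The arithmetic--geometric mean inequality gives $t_0^4+\mu|m|^2\ge4\mu^{3/4}|t_0t_1t_2t_3|$. This proves 2).

The limit is $g=1+q(m)-4\mu^{3/4}t_1t_2t_3$. We argue as in \cite{CL}. If $g=\sum_j\pi_j^2$, then each $\pi_j$ has degree at most two. Since $g=1$ on the coordinate axes, each $\pi_j$ is constant on them. So each $\pi_j$ is a combination of $1,m_1,m_2,m_3$. Then $g$ would be even, but it contains $t_1t_2t_3$. This proves 3).
\end{proof}

\section{PROOF OF THEOREM \ref{thm:design}}\label{app:design}

\begin{proof}
A linear system with matrix $A_\Delta$ is contracting in $\|\cdot\|_{W^{-1}}$ if and only if the system with matrix $A_\Delta^\top$ is contracting in $\|\cdot\|_W$. Since $\cL(P)$ is convex in $w$, the matrix $W^{-1}$ is a certificate if and only if this holds for all
\[
A_\Delta=\Acl+\Bcl(c_jI+r_j\Delta)C,\qquad \|\Delta\|\le1,\quad j=1,\dots,m .
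\]
For $\xi\in\R^n$ we have $WA_\Delta^\top\xi=Y_j^\top\xi+r_jWC^\top v$, where $v=\Delta^\top\Bcl^\top\xi$ ranges over the ball $|v|\le|\Bcl^\top\xi|$. The condition is therefore
\[
2\xi^\top(Y_j^\top\xi+r_jWC^\top v)+2\eta\|\xi\|_W^2\le0\qquad\text{or}\qquad
\|Y_j^\top\xi+r_jWC^\top v\|_{W^{-1}}^2\le\eta^2\|\xi\|_W^2
\]
whenever $|v|\le|\Bcl^\top\xi|$. The S-lemma applies because $\Bcl\ne0$. It gives \eqref{eq:designC} and, after a Schur complement, \eqref{eq:designD}.

For the converse, let $(A_0,B_0,C_0)$ be the matrices of \eqref{eq:test}. Take the plant with $(A,B_\Psi,C)=(A_0^\top,C_0^\top,B_0^\top)$ and $B=0$; it satisfies Assumption~\ref{ass:C}. The linear maps in statement 2) of Lemma~\ref{lem:mult} are closed under transposition. So $W^{-1}$ is a certificate for this plant if and only if $W$ is a certificate for \eqref{eq:test}. An exact LMI in $(W,Z)$ would thus give statement 4) of Theorem~\ref{thm:main}.
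\end{proof}

\section{PROOF OF THEOREM \ref{thm:low}}\label{app:low}

Call $[y;e]$ a \emph{frame} if $y\perp e$ and $|y|=|e|$. For a symmetric $6\times6$ matrix $X$ with $3\times3$ blocks $X_{jl}$, put
\[
X^\sharp=\begin{bmatrix}\tau&\kappa^\top\\\kappa&\tau I_3-X_{11}-X_{22}\end{bmatrix},\qquad\tau=\tfrac12\tr X,
\]
where $\kappa$ is the linear function of $X_{12}$ that equals $y\times e$ when $X_{12}=ye^\top$.

\begin{lemma}[cf.\ \cite{DSX}]\label{lem:frames}
The convex cone $\mathcal X$ generated by the outer products of frames in $\R^6$ equals
\[
\mathcal D=\{X:\ X\succeq0,\ \ X^\sharp\succeq0,\ \ \tr X_{11}=\tr X_{22},\ \ \tr X_{12}=0\}.
\]
\end{lemma}

\begin{proof}
For the outer product of a frame with $|y|=1$, we have $X^\sharp=[1;y\times e][1;y\times e]^\top$. So $\mathcal X\subset\mathcal D$. The cone $\mathcal D$ is closed and pointed, so it suffices to show that its extreme rays lie in $\mathcal X$.

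Let $X$ span such a ray, and let $m$ and $m'$ be the ranks of $X$ and $X^\sharp$. The pairs $(\tilde X,\tilde X^\sharp)$ satisfying the two trace equations form a subspace of codimension $21+10-19=12$. By extremality, those with ranges inside the ranges of $X$ and $X^\sharp$ form a line. Hence
\begin{equation}\label{eq:ranks}
m(m+1)/2+m'(m'+1)/2\le13 .
\end{equation}

Identify $[y;e]$ with $y+\ii e\in\C^3$, so that frames are the solutions of $z^\top z=0$. Write $X$ as a sum of $m$ real outer products, with corresponding vectors $z_1,\dots,z_m\in\C^3$. The trace equations say $\sum z_j^\top z_j=0$. The matrix $X$ is determined by $\sum z_jz_j^\top$ and $\varrho=\sum z_jz_j^*$. The matrices $\varrho$ and $X^\sharp$ determine each other linearly.

Since $\tr(\diag[1,-I_3]X^\sharp)=0$, the rank-one decomposition writes $X^\sharp$ as a sum of $m'$ positive multiples of matrices $[1;n][1;n]^\top$, with distinct unit vectors $n$. Each of these comes from a frame. So $\varrho=\sum_{l=1}^{m'}\nu_l\nu_l^*$ with pairwise nonproportional frames $\nu_l$. The conic $z^\top z=0$ is smooth. Therefore any three of the $\nu_l$ are independent, and $\nu_j^\top\nu_l\ne0$ for $j\ne l$. In particular $m\ge\operatorname{rank}\varrho=\min(m',3)$. By \eqref{eq:ranks}, either $m'\le2$ or $m=m'=3$.

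If $m'=1$, every $z_j$ is a multiple of $\nu_1$, and $X\in\mathcal X$. If $m'=2$, write $z_j=a_j\nu_1+b_j\nu_2$. The formula for $\varrho$ gives $\sum a_j\bar b_j=0$, and the trace equations give $\sum a_jb_j=0$. So the frames $a_j\nu_1$ and $b_j\nu_2$ together produce the same $X$.

Let $m=m'=3$ and $N=[\nu_1\ \nu_2\ \nu_3]$. Multiply the $\nu_l$ by phases so that $\Theta=N^\top N$ is real; its diagonal is zero. We have $[z_1\ z_2\ z_3]=NU$ with $U$ unitary. Every unitary matrix factors as $U=O_1\Phi O_2$, with $O_1,O_2$ real orthogonal and $\Phi$ diagonal unitary. (To see this, diagonalize the commuting real and imaginary parts of $U^\top U$.) The factor $O_2$ does not affect $X$. So we may take $z_j=\ee^{\ii\theta_j}No_j$ with real orthonormal $o_j$.

The numbers $\mu_j=o_j^\top\Theta o_j$ satisfy $\sum\mu_j=\tr\Theta=0$ and $\sum\ee^{2\ii\theta_j}\mu_j=0$. Up to three distinct points on a circle are affinely independent. Hence the $\mu_j$ sum to zero within each group of indices that share the value $\ee^{2\ii\theta_j}$. After sign changes, the vectors in a group have one phase $\ee^{\ii\theta}$. Apply the rank-one decomposition to the sum of the $o_jo_j^\top$ over the group. It replaces these $o_j$ by real vectors $o$ with $o^\top\Theta o=0$, without changing $X$. The vectors $\ee^{\ii\theta}No$ are frames, so $X\in\mathcal X$.
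\end{proof}

\begin{proof}[of Theorem~\ref{thm:low}]
By Lemma~\ref{lem:mult}, it suffices to show that the multipliers with $M_{22}\preceq0$ form an LMI representable set. By concavity in $w$, they are described by one condition for each disc and one for each point. A disc gives \eqref{eq:discs}. A point $a+\ii b$ requires the form $[y;ay+be]^\top M[y;ay+be]$ to be nonnegative on all frames $[y;e]$.

For $d=2$, the frames are given by $e=\pm Jy$, where $J$ is the rotation by $\pi/2$. The condition is then a pair of LMIs. For $d=3$, Lemma~\ref{lem:frames} says that the form must lie in the dual cone of $\mathcal D$. The matrix $I_6\in\mathcal D$ satisfies both semidefinite constraints strictly. By duality, the dual cone consists of the functionals
\[
X\mapsto\tr(\Lambda_1X)+\tr(\Lambda_2X^\sharp)+\lambda_1\tr(X_{11}-X_{22})+\lambda_2\tr X_{12}
\]
with $\Lambda_1,\Lambda_2\succeq0$ and $\lambda_1,\lambda_2\in\R$. This set is LMI representable.
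\end{proof}

\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Bullo} F. Bullo. \emph{Contraction Theory for Dynamical Systems}. Kindle Direct Publishing, 1.2 edition, 2024.
\bibitem{CFS} T. Chaffey, F. Forni, and R. Sepulchre. Graphical nonlinear system analysis. \emph{IEEE Transactions on Automatic Control}, 68, 2023. arXiv:2107.11272.
\bibitem{CL} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. \emph{Mathematische Annalen}, 231:1--18, 1977.
\bibitem{DC} L. D'Alto and M. Corless. Incremental quadratic stability. \emph{Numerical Algebra, Control and Optimization}, 3:175--201, 2013.
\bibitem{DB} A. Davydov and F. Bullo. Exponential stability of parametric optimization-based controllers via Lur'e contractivity. \emph{IEEE Control Systems Letters}, 8:1277--1282, 2024.
\bibitem{DSX} M. Dodig, M. Sto\v{s}i\'c, and J. Xavier. On minimizing a quadratic function on Stiefel manifold. \emph{Linear Algebra and its Applications}, 475:251--264, 2015.
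\bibitem{Fawzi} H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Communications in Mathematical Physics}, 386, 2021. arXiv:1905.02575.
\bibitem{GATA} M. Giaccagli, V. Andrieu, S. Tarbouriech, and D. Astolfi. LMI conditions for contraction, integral action, and output feedback stabilization for a class of nonlinear systems. \emph{Automatica}, 154:111106, 2023.
\bibitem{GPKB} A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo. Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.
\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2):248--264, 2013.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.
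\bibitem{PT} I. P\'olik and T. Terlaky. A survey of the S-lemma. \emph{SIAM Review}, 49(3):371--418, 2007.
\bibitem{RHY} E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. \emph{Mathematical Programming}, 194:569--619, 2022.
\bibitem{Scheiderer} C. Scheiderer. Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2(1):26--44, 2018.
\bibitem{Scherer} C. W. Scherer. LPV control and full block multipliers. \emph{Automatica}, 37(3):361--375, 2001.
\bibitem{SB} R. Shima and F. Bullo. Absolute contractivity of dissipative Hamiltonian systems. arXiv:2612.30025, 2026.
\bibitem{SDB} R. Shima, A. Davydov, and F. Bullo. Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities. arXiv:2503.20177, 2025.
\bibitem{SZ} J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. \emph{Mathematics of Operations Research}, 28(2):246--267, 2003.
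\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}

\end{document}
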